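# Subquadratic Sinkhorn Iterations in High Dimensions for Arbitrary Points and Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

One Sinkhorn iteration on $n$ points costs $n^2$ operations. Gasteiger et al. (2021) bound the error caused by a cheaper similarity matrix. Their bound assumes an entrywise error below $e^{-\rho/\lambda}$, where $\rho$ is the diameter and $\lambda$ the regularization. We weaken this assumption and construct matrices that meet the weaker one for every Euclidean point set in every dimension. Our first matrix is built and applied in $n^{2-\Omega(\varepsilon)}\log(2+\rho/\lambda)$ operations. It approximates the regularized transport cost within a factor $1\pm\varepsilon$, up to an additive $\lambda n^{-\Omega(\varepsilon)}$, for all marginals at once. Applying it needs no subtraction, and we prove unconditionally that the exponent $2-\Theta(\varepsilon)$ is optimal among subtraction-free methods. Our second matrix uses subtraction. It recovers the transport plan with polynomially small KL divergence in subquadratic time whenever $\rho/\lambda=O(\log n)$, with any implied constant.

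## 1 Introduction

Entropy-regularized optimal transport (OT) is a standard tool for comparing sets of embeddings (Cuturi, 2013). Its bottleneck is repeated multiplication with a dense similarity matrix $K$. Gasteiger et al. (2021) replace $K$ by a Nyström approximation with sparse corrections, which they find by locality-sensitive hashing (LSH).

Their end-to-end guarantee, Theorem 3 in their paper, is conditional. It applies if every entry of $K$ is known to within a small fraction of $e^{-\rho/\lambda}$. A single zero entry already violates this condition, and their bounds on the matrix error cover only uniform and clustered data. This leaves open whether a cheap matrix can replace $K$ on arbitrary high-dimensional data at low regularization.

We show that one can, and we determine how cheap a subtraction-free replacement can be. The main tool is a hash table from which all collisions between distant points have been removed. These collisions can be found without listing the far more numerous collisions between close points. Our contributions are:

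- **Filtered Sinkhorn**, an approximation with worst-case guarantees for the distance and the plan. Its cost per iteration is subquadratic in $n$ and logarithmic in $\rho/\lambda$ (Theorem 1, Corollary 1).
- A **high-accuracy variant** based on polynomial corrections (Theorem 2).
- A **Sinkhorn error bound** that allows multiplicative cost errors and replaces $e^{\rho/\lambda}$ by an average under the optimal plan (Theorem 3).
- A **matching lower bound** for subtraction-free approximations (Theorem 4).

## 2 Entropy-regularized optimal transport

Let $x_1,\dots,x_n,y_1,\dots,y_n\in\mathbb R^d$ have diameter $\rho$. Put $C_{ij}=\|x_i-y_j\|_2$ and $K_{ij}=e^{-C_{ij}/\lambda}$. For probability vectors $p,q$ with set of couplings $\Pi(p,q)$, the Sinkhorn distance is

$$d_c^\lambda=\min_{P\in\Pi(p,q)}\langle P,C\rangle-\lambda H(P),$$

where $H$ is the Shannon entropy. The minimizer has the form $\bar P=\operatorname{diag}(\bar s)K\operatorname{diag}(\bar t)$. We use two derived quantities:

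$$W=d_c^\lambda+\lambda H(p)+\lambda H(q)=\min_{P\in\Pi(p,q)}\langle P,C\rangle+\lambda D_{\rm KL}(P\|pq^T),$$

$$\kappa=\sum_{ij}\bar P_{ij}\,e^{C_{ij}/\lambda}=\|\bar s\|_1\|\bar t\|_1 .$$

They satisfy $0\le W\le\rho$ and $\kappa\le e^{\rho/\lambda}$.

On a positive matrix $\tilde K$, one Sinkhorn iteration sets $s\leftarrow p\oslash\tilde Kt$ and then $t\leftarrow q\oslash\tilde K^Ts$. Here $\oslash$ is entrywise division, and points of zero mass are omitted. The outputs are

$$\tilde P=\operatorname{diag}(s)\tilde K\operatorname{diag}(t),\qquad \tilde d=\lambda\big(\langle p,\ln s\rangle+\langle q,\ln t\rangle\big).$$

We write $\tilde C_{ij}=-\lambda\ln\tilde K_{ij}$ and measure the cost of an iteration as follows.

**Definition 1.** A *circuit* is a weighted directed acyclic graph with $n$ inputs, which have no incoming edges, and $n$ outputs, which have no outgoing edges. The weight of a path is the product of its edge weights. The circuit represents the matrix whose $(i,j)$ entry is the total weight of all paths from input $j$ to output $i$. Its *size* is its number of edges. It is *subtraction-free* if all weights are positive.

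Products with the matrix and its transpose take time linear in the size. Subtraction-free circuits include non-negative sparse matrices, non-negative factorizations, and all their sums and products. They can be evaluated entirely in log-space. This avoids the negativity and cancellation problems that Gasteiger et al. report for the Nyström method.

Throughout, $L=\ln n$. The parameters $\varepsilon$ and $A$ below are fixed, and $n$ is sufficiently large in terms of them. The notation $\tilde O$ hides powers of $L$ and constants depending on $\varepsilon$ or $A$. We count operations on real numbers. "With high probability" means with probability $1-o(1)$, uniformly over the input.

## 3 Filtered hashing

**Embedding.** Draw a standard Gaussian matrix $G\in\mathbb R^{D\times d}$ and map $x\mapsto\sqrt{\pi/2}\,Gx/(\lambda D)$. Let $u_{ij}$ be the $\ell_1$ distance between the images of $x_i$ and $y_j$. By Gaussian concentration,

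$$|u_{ij}-C_{ij}/\lambda|\le \zeta\, C_{ij}/\lambda\tag{1}$$

fails with probability at most $2e^{-D\zeta^2/\pi}$. With $D=\lceil L^2/\zeta^2\rceil$ it holds for all pairs with high probability.

**Hash tables.** A *table of rate $\sigma$* is drawn as follows. In each coordinate, sort the $2n$ images and cut each gap of length $g$ independently with probability $1-e^{-\sigma g}$. Points that no cut separates share a bucket. Thus $x_i$ and $y_j$ collide with probability exactly $e^{-\sigma u_{ij}}$, and drawing a table takes time $\tilde O(nD)$. This is a form of random binning (Rahimi & Recht, 2007).

**Filtering.** Fix a radius $r>0$ and a positive integer $m=O(L)$, and draw a table of rate $(m\ln2)/r$. A collision is *false* if $u_{ij}>r$. The *$(r,m)$-filtered table* is the 0/1 matrix of the remaining collisions. Its entries have mean $2^{-mu_{ij}/r}\,\mathbf 1[u_{ij}\le r]$.

**Lemma 1.** *In expected time $\tilde O\big(D(n4^m+n^22^{-m})\big)$ one can list all false collisions and build a subtraction-free circuit for the filtered table. The failure probability is at most $n^2e^{-L^2}$.*

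## 4 Filtered Sinkhorn

**Combining scales.** Unfiltered tables fail at low regularization, since one accidental collision can exceed the true similarity by an arbitrary factor. Filtered tables vanish exactly beyond their radius, so we can add tables with very different weights.

Given $\varepsilon\in(0,1)$, set

$$w=\zeta=\varepsilon/10,\quad m=\lfloor\tfrac13\log_2n\rfloor,\quad M=2^m,\quad \mu=\ln M,\quad T=\lceil M^{1-w}\rceil .$$

Use the radii $r_k=(1+w)^k\mu$ for $k=0,1,\dots$, continuing until $r_k\ge2\rho/\lambda$. An upper bound on $\rho$ within a factor 2 suffices here and takes time $O(nd)$ to find. Let $H_k$ be the average of $T$ independent $(r_k,m)$-filtered tables. We define

$$\tilde K=\sum_k e^{\mu-r_k}H_k .\tag{2}$$

**Polynomial corrections.** An average of filtered tables is inaccurate for pairs whose distance is close to its radius. For higher accuracy we multiply it entrywise by a low-rank sketch of a polynomial with a zero of high order near that radius. Taylor's formula then reassembles the kernel from these products (App. D).

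## 5 Theoretical analysis

**Approximation error.** We first bound the error in the similarity matrix, with no assumption on the data. All proofs are in Apps. A and C–F.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. For all point sets and all $\lambda>0$, the following holds with high probability. The matrix (2) is positive and*

$$|\tilde C_{ij}-C_{ij}|\le\varepsilon C_{ij}+\lambda n^{-\varepsilon/100}\qquad\text{for all }i,j .$$

*It has a subtraction-free circuit of size $O\big(n^{2-\varepsilon/40}\ln(2+\rho/\lambda)\big)$, which is built within the same time bound plus $\tilde O(nd)$.*

**Theorem 2.** *Fix $A\ge1$ and let $\delta=1/(4\cdot10^7A\ln(eA))$. For all point sets and all $\lambda>0$, one can with high probability build a circuit of size $O(n^{2-3\delta})$, in time $O(n^{2-3\delta}+dn^{1+5\delta})$, whose matrix satisfies*

$$\Big|\frac{\tilde K_{ij}}{K_{ij}+n^{-A}}-1\Big|\le n^{-\delta}\qquad\text{for all }i,j .$$

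**Sinkhorn error and convergence rate.** These matrices need not have additive error below $e^{-\rho/\lambda}$. The next theorem shows that this is unnecessary.

**Theorem 3.** *Let $\varepsilon\in[0,1)$ and $\eta>0$. Suppose that*

$$e^{-\eta}K_{ij}^{1+\varepsilon}\le\tilde K_{ij}\le e^{\eta}(K_{ij}+\eta/\kappa)^{1-\varepsilon}\qquad\text{for all }i,j,\tag{3}$$

*and let $\Lambda\ge\max\{1,\ln(\max\tilde K/\min\tilde K)\}$. Every Sinkhorn iterate with $\|\tilde P\mathbf 1-p\|_1\le\eta/\Lambda$ satisfies*

$$|d_c^\lambda-\tilde d|\le\varepsilon W+3\lambda\eta,\qquad D_{\rm KL}(\bar P\|\tilde P)\le2\varepsilon W/\lambda+4\eta .$$

*Such an iterate is reached within $3+4\Lambda^2/\eta$ iterations.*

For a target error $E$, Gasteiger et al. assume

$$\max_{ij}|\tilde K_{ij}-K_{ij}|\le\frac{\varepsilon'}2e^{-\rho/\lambda},\qquad \varepsilon'=\min\Big\{1,\frac{E}{50(\rho+\lambda\ln(\lambda n/E))}\Big\},$$

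and stop at marginal error $\varepsilon'/2$. For $E\le\lambda n/e$, these conditions imply ours with $\varepsilon=0$, $\eta=E/(4\lambda)$ and $\Lambda=\rho/\lambda+\ln3$. We thus recover their bounds $E$ and $E/\lambda$. Our $\tilde d$ is the dual value, which agrees with the primal estimate at convergence.

Combining the three theorems gives our main result, an unconditional version of their guarantee.

**Corollary 1.** *For all point sets and all $\lambda>0$, the following hold with high probability.*

*(a) With the matrix of Theorem 1, simultaneously for all $p,q$, the Sinkhorn algorithm achieves*

$$|d_c^\lambda-\tilde d|\le\varepsilon W+3\lambda n^{-\varepsilon/100},\qquad D_{\rm KL}(\bar P\|\tilde P)\le 2\varepsilon W/\lambda+4n^{-\varepsilon/100}$$

*in $O((1+\rho/\lambda)^2n^{\varepsilon/100})$ iterations. If $\rho/\lambda\le n^{\varepsilon/200}$, the total time is $\tilde O(n^{2-\varepsilon/200}+nd)$.*

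*(b) With the matrix of Theorem 2, simultaneously for all $p,q$ with $\kappa\le n^{A-1}$, it achieves*

$$|d_c^\lambda-\tilde d|\le6\lambda n^{-\delta},\qquad D_{\rm KL}(\bar P\|\tilde P)\le8n^{-\delta}$$

*in total time $O(n^{2-\delta}+dn^{1+5\delta})$. This covers all marginals if $\rho/\lambda\le(A-1)\ln n$. With $A=2$ it covers self-transport ($x_i=y_i$, $p=q$) at every $\lambda$.*

**Optimality.** For point masses at $x_i$ and $y_j$ we have $d_c^\lambda=W=C_{ij}$ and $\tilde d=\tilde C_{ij}$. A matrix that is accurate for all marginals must therefore be accurate in every entry. This leads to a matching lower bound.

**Theorem 4.** *There is an absolute constant $c$ with the following property. For every $\varepsilon\in(0,1/100]$ and all large $n$ there are unit vectors $x_i,y_j$ in dimension $O(\varepsilon^{-1}\ln n)$ such that, for every $\lambda\le\varepsilon/\ln n$, every subtraction-free circuit with*

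$$|\tilde C_{ij}-C_{ij}|\le\varepsilon C_{ij}+\lambda\qquad\text{for all }i,j$$

*has size at least $n^{2-c\varepsilon}$.*

The optimal worst-case exponent of a subtraction-free Sinkhorn iteration is thus $2-\Theta(\varepsilon)$. In particular, log-linear cost is impossible in this model for small $\varepsilon$.

## 6 Related work

**Approximate Sinkhorn.** The bound of Gasteiger et al. (2021) adapts that of Altschuler et al. (2019), whose Nyström rank bound grows exponentially with the intrinsic dimension. Scetbon & Cuturi (2020) use positive random features, whose guaranteed number grows exponentially in $1/\lambda$. Sparsification schemes (Li et al., 2023; Hsieh et al., 2026; Ye et al., 2026) select entries for a given transport problem. We know of no earlier subquadratic matrix that serves all marginals on arbitrary high-dimensional data at low regularization.

**Kernel summation.** Estimating kernels by hashing, and mixing several hash scales, goes back to Charikar & Siminelakis (2017; 2019). For the exponential kernel, Charikar et al. (2020) estimate a density $\nu=n^{-\Theta(1)}$ in time $\nu^{-0.1-o(1)}$ per query. This bound is sublinear only for densities above roughly $n^{-10}$. Indyk et al. (2025) obtain subquadratic products under a sparsity assumption. Chen et al. (2021) analyze sparse plus low-rank attention on clustered data. Polynomial methods give almost linear attention when the exponents are $o(\log n)$ in logarithmic dimension (Alman & Song, 2023). Correcting a randomized low-rank matrix on its few wrong entries, as in Theorem 2, follows the idea of probabilistic rank (Alman & Williams, 2017).

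**Spanners and unregularized OT.** The closest result to Theorem 1 is the directed Steiner spanner of Andoni & Zhang (2023), with $n^{2-\Omega(\varepsilon^2)}$ edges. Such spanners are the $\lambda\to0$ analogue of subtraction-free circuits. We handle positive $\lambda$ and obtain a saving linear in $\varepsilon$. Beretta et al. (2025) describe $n^{2-O(\varepsilon)}$ as a barrier for LSH-based spanners. Theorem 4 proves this barrier for all subtraction-free circuits. They also approximate a single unregularized instance in time $n^{2-\tilde\Omega(\varepsilon^{1/3})}$. That exponent is better than ours, but their algorithm does not produce a similarity matrix for all marginals.

**Techniques.** Lemma 1 combines a near-neighbor hash with a far-neighbor hash, as in distance-sensitive hashing (Aumüller et al., 2018). It avoids subtraction by range sums, a known device for matrices with few zeros (Kulikov et al., 2019). The iteration count follows Dvurechensky et al. (2018). Theorem 4 uses a weighted form of Nechiporuk's argument (see Jukna & Sergeev, 2013).

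## 7 Conclusion

Removing false collisions from hash tables gives Sinkhorn approximations with guarantees for arbitrary Euclidean data and marginals. Without subtraction, the best exponent at relative error $\varepsilon$ is $2-\Theta(\varepsilon)$. The best exponent with subtraction remains open.

## A Complexity analysis

**Proof of Lemma 1.** To draw a *test bit*, take an independent table of rate $(\ln2)/r$ and give each bucket a fair random bit. Fix a pair and put $z=2^{-u_{ij}/r}$. The pair collides in the original table with probability $z^m$. It receives different test bits with probability $(1-z)/2$.

One *round* draws $m$ test bits and reports all pairs that collide in the original table and differ in every test bit. To find them, complement the bits of the points $y_j$ and sort all points by bucket and bit string. This takes time $\tilde O(nD)$ plus the number of reports. Each pair, whatever its distance, is reported with probability

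$$\big(z(1-z)/2\big)^m\le8^{-m}.$$

Conditionally on the original table, a false collision is reported with probability at least $4^{-m}$, because it has $z<1/2$.

Run $\lceil L^24^m\rceil$ rounds. Each false collision is missed with probability at most $e^{-L^2}$, and the expected number of reports is $O(L^2n^22^{-m})$. Check each report in time $O(D)$ and remove duplicates.

For the circuit, order the points $y_j$ in each bucket and build a balanced binary tree of partial sums over them. If $x_i$ has $f$ false collisions, its remaining partners form at most $f+1$ intervals. Each interval is a disjoint union of $O(L)$ subtrees, whose roots we connect to output $i$. The circuit has $O(L)$ edges per point and per false collision. ∎

**Cost of (2).** The embedding has $D=\tilde O(1)$ and takes time $\tilde O(nd)$. Since $M=\Theta(n^{1/3})$, one filtered table has expected cost $\tilde O(n^{5/3})$. One radius therefore costs $\tilde O(Tn^{5/3})=\tilde O(n^{2-\varepsilon/30})$ in expectation. There are $O(\ln(2+\rho/\lambda))$ radii. Markov's inequality gives the time and size bounds in Theorem 1.

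## B Limitations

The results are asymptotic. The constants in the exponents are small, and we claim no practical speedup. Theorem 3 applies to any matrix satisfying (3), but we do not show that locally corrected Nyström satisfies it.

The cost per iteration in Corollary 1(a) is logarithmic in $\rho/\lambda$, whereas the iteration bound is quadratic in $\rho/\lambda$. Its KL bound is small only if $\varepsilon W\ll\lambda$. Part (b) avoids this restriction when $\kappa$ is polynomial in $n$. Theorem 4 does not cover circuits with negative weights or algorithms tailored to one pair of marginals.

## C Proof of Theorem 1

The cost was bounded in App. A. If $\ln(2+\rho/\lambda)>n$, the time budget allows us to filter every table by checking all pairs directly. We may therefore assume that all tables are filtered correctly. Condition on (1), fix a pair, and write $u=u_{ij}$. We drop the indices $i,j$.

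**Concentration.** If $u>r_k$, then $H_k=0$. Otherwise $TH_k$ is binomial with success probability $e^{-\mu u/r_k}$. For $u\le(1-2w)r_k$ its mean is at least $M^w$. Put $\xi=LM^{-w/2}=o(1)$. Chernoff's bound gives, except with probability $2e^{-L^2/3}$,

$$H_k=(1\pm\xi)\,e^{-\mu u/r_k}\qquad\text{if }u\le(1-2w)r_k,\tag{4}$$

$$H_k\le2M^{2w}e^{-\mu u/r_k}\qquad\text{if }u\le r_k .\tag{5}$$

For $(1-2w)r_k<u\le r_k$, inequality (5) follows by comparison with success probability $M^{-(1-2w)}$, since $e^{-\mu u/r_k}\ge1/M$.

We need these bounds only for the $O(1)$ radii between $\max\{u,\mu\}$ and $10\max\{u,\mu\}$, so a union bound over all pairs applies. Since $H_k\le1$, the larger radii contribute at most $O(M^{-8})e^{-u}$ in total. This is absorbed in the estimates below.

The weights in (2) satisfy

$$e^{\mu-r}e^{-\mu u/r}=e^{-u}\varphi(r),\qquad \varphi(r)=\exp\Big(-\frac{(r-u)(r-\mu)}r\Big).$$

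**Close pairs, $u\le\mu/2$.** Here (4) applies. We have $\varphi(r_0)=1$ and $\varphi(r_k)\le e^{-(r_k-\mu)/2}\le M^{-kw/2}$. Hence

$$|\ln\tilde K+u|=O(\xi)\le n^{-\varepsilon/100}.$$

**Distant pairs, $u>\mu/2$.** Let $k$ be the least index with $u\le(1-2w)r_k$. If $k=0$, then $\varphi(r_k)=1$. Otherwise $r_k\le\frac{1+w}{1-2w}u\le(1+4w)u$, so $\varphi(r_k)\ge e^{-4wu}$. By (4),

$$\tilde K\ge\tfrac12e^{-(1+4w)u}.$$

For the upper bound, let $k'$ be the least index with $r_{k'}\ge u$. Then $\varphi(r_{k'})\le1$. For $r=r_{k'+l}$ with $l\ge1$ we have $(r-u)/r\ge w/2$ and $r-\mu\ge lw\mu$. Thus $\varphi(r)\le M^{-lw^2/2}$, and (5) gives

$$\tilde K\le4M^{2w}e^{-u}\le4e^{-(1-4w)u}.$$

For large $n$ we have $wu\ge\ln4$, so $|\ln\tilde K+u|\le5wu$.

In both cases (1) yields $|\tilde C-C|\le(5w(1+w)+w)C+\lambda n^{-\varepsilon/100}$. The coefficient of $C$ is at most $\varepsilon$. ∎

## D Proof of Theorem 2

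**Parameters.** Put $\ell=\ln(eA)$, $\gamma=100\delta$, $\xi=n^{-2\delta}$ and

$$B=\lceil1/\gamma\rceil,\quad N=\lceil AL\rceil,\quad b=\lceil L/20\rceil,\quad k_0=\Big\lceil\frac{L}{100\ell B}\Big\rceil,\quad k=Bk_0,\quad w=\frac k{200N}.$$

Then $w=1/(2\cdot10^4A\ell)+O(1/L)$ and $\ln(2/w)\le11\ell$. Consequently

$$e^{-wb}=O(n^{-\gamma}),\qquad(2/w)^{2k}=O(n^{0.22}).\tag{6}$$

Embed with $\zeta=\xi/L$. If $C_{ij}/\lambda\le2AL$, then $|u_{ij}-C_{ij}/\lambda|\le2A\xi$. Otherwise both $K_{ij}$ and $e^{-u_{ij}}$ are at most $\xi n^{-A}$. Write $a_{ij}=e^{-u_{ij}/N}$. It suffices to approximate $a_{ij}^N$ with error $O(\xi)(a_{ij}^N+n^{-A})$ and then add the rank-one matrix $n^{-A}\mathbf 1\mathbf 1^T$.

**Construction.** Let $h=\xi/N$ and $N'=N-b$. For each level $\theta\in h\mathbb Z\cap[1/4,1]$ we define a weight, a hash average and a sketch.

The weight is $c_\theta=hN'\binom{N'-1}{k}\theta^{N'-1-k}$.

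For the hash average, choose an integer $m$ with $\vartheta:=2^{-m/b}\in[\theta-2w,\theta-w]$. This is possible for large $n$, and $\vartheta\ge1/5$. With $r=N\ln(1/\vartheta)$, an $(r,m)$-filtered table has mean $a_{ij}^b\mathbf 1[a_{ij}\ge\vartheta]$. Let $H_\theta$ be the average of $T_\theta=\lceil L^2\xi^{-2}\theta^{-b}\rceil$ such tables. By Chernoff's bound, with high probability all levels and entries satisfy

$$H_\theta=(1\pm\xi)a^b\ \text{ if }a\ge\theta,\qquad H_\theta\le2\theta^b\ \text{ if }a<\theta,\qquad H_\theta=0\ \text{ if }a<\theta-2w.\tag{7}$$

For the sketch, give independent random signs to the buckets of a table of rate $1/N$. The products of these signs form a rank-one matrix with mean $(a_{ij})$. With probability $1/2$ replace it by the constant matrix $-\theta$. The entrywise product of $k_0$ independent such matrices has rank one, entries in $[-1,1]$, and mean $((a_{ij}-\theta)/2)^{k_0}$.

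Let $Z_\theta$ be $2^{k_0}$ times the average of $J=\lceil(LB(2/w)^{k_0}/\xi)^2\rceil$ independent products. By Hoeffding's inequality, with high probability all levels and entries satisfy

$$|Z_\theta-(a-\theta)^{k_0}|\le\xi w^{k_0}/B.\tag{8}$$

With $\circ$ denoting entrywise products and powers, set

$$\tilde K=n^{-A}\mathbf 1\mathbf 1^T+\sum_\theta c_\theta\,H_\theta\circ Z_\theta^{\circ B}.$$

**Error.** Fix an entry. If $a<1/5$, every $H_\theta$ vanishes and $a^N\le\xi n^{-A}$. So assume $a\ge1/5$, and put

$$f(\theta)=N'\tbinom{N'-1}{k}\theta^{N'-1-k}(a-\theta)_+^k .$$

The Beta integral gives $\int_0^1f=a^{N'}$. The binomial theorem gives $\max f\le N'a^{N'-1}\le5Na^{N'}$. Since $N'-k\ge0.9N$ and $(eN/k)^k\le e^{0.06N}$,

$$\int_0^{1/4}f\le N(eN/k)^k4^{-(N'-k)}\le Ne^{-1.18N}\le\xi n^{-A}.$$

The superlevel sets of $f$ in $[1/4,1]$ are intervals, so its Riemann sum has error at most $h\max f$. Therefore

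$$\Big|\sum_\theta c_\theta\, a^b(a-\theta)_+^k-a^N\Big|\le5\xi a^N+\xi n^{-A}.\tag{9}$$

We now compare $H_\theta Z_\theta^B$ with $a^b(a-\theta)_+^k$, using (7) and (8).

- If $\theta>a+2w$, both vanish.
- If $\theta<a-2w$, their ratio is $1\pm3\xi$. By (9), these levels contribute an error $O(\xi)(a^N+n^{-A})$.
- If $|\theta-a|\le2w$, then $\theta\le ae^{10w}$. So $H_\theta\le2a^be^{10wb}$ and $|Z_\theta|^B\le\frac32(2w)^k$. The two quantities differ by at most $4a^be^{10wb}(2w)^k$.

The weights of the last group sum to at most $N(eN/k)^k5^{k+1}a^{N'}e^{10wN'}$. Since $wN=k/200$, its total error is at most

$$20Na^Ne^{10wN}(10e\,wN/k)^k=20Na^N(0.05\,e^{1.05})^k\le20Ne^{-k}a^N\le\xi a^N.$$

This proves the required accuracy.

**Cost.** The matrix $Z_\theta^{\circ B}$ is an explicit sum of $J^B$ rank-one matrices. Its entrywise product with an *unfiltered* table is block diagonal up to permutations, and has a circuit of size $O(nJ^B)$. We cancel each false collision by one edge of weight $-Z_{\theta,ij}^B$, which takes time $O(J)$ to compute. A table has at most $n^2\vartheta^b$ false collisions in expectation. By Lemma 1, its expected cost is

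$$\tilde O\big(nJ^B+Dn4^m+(D+J)n^2\vartheta^b\big).$$

We have $D=n^{0.04\gamma+o(1)}$ and $4^m\le25^b\le n^{0.17}$. By (6), $J\le n^{0.26\gamma+o(1)}$ and $J^B\le n^{0.27}$. There are at most $N/\xi$ levels and $\tilde O(\xi^{-3}4^b)\le n^{0.07}$ tables. The first two terms, together with drawing the sketches, thus cost $O(n^{1.35})$ in total.

For the third term, $T_\theta\vartheta^b\le2L^2\xi^{-2}e^{-wb}$. Its total is therefore at most

$$n^{2+(0.06+0.26-1)\gamma+o(1)}=n^{2-68\delta+o(1)}.$$

The embedding costs $O(ndD)=O(dn^{1+5\delta})$. Markov's inequality completes the proof. ∎

## E Proofs of Theorem 3 and Corollary 1

For a positive matrix $M$, standard duality (Peyré & Cuturi, 2019) states that

$$\Phi(M):=\min_{P\in\Pi(p,q)}\sum_{ij}P_{ij}\ln\frac{P_{ij}}{M_{ij}}=\max_{s,t>0}\Psi_M(s,t),$$

$$\Psi_M(s,t)=\langle p,\ln s\rangle+\langle q,\ln t\rangle-\ln(s^TMt).$$

The maximum is attained at the exact Sinkhorn scalings, and $d_c^\lambda=\lambda\Phi(K)$.

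**Perturbation.** Let $W(C')$ denote the quantity $W$ for a cost matrix $C'$. The lower bound in (3) says $\tilde C\le(1+\varepsilon)C+\lambda\eta$. Hence $W(\tilde C)\le(1+\varepsilon)W+\lambda\eta$.

Put $K'_{ij}=K_{ij}+\eta/\kappa$ and $C'=-\lambda\ln K'$. Then

$$\Phi(K')\ge\Psi_{K'}(\bar s,\bar t)=\Phi(K)-\ln(1+\eta),$$

so $W(C')\ge W-\lambda\eta$. The upper bound in (3) says $\tilde C\ge(1-\varepsilon)C'-\lambda\eta$. Since the KL term in $W$ is non-negative, $W(\tilde C)\ge(1-\varepsilon)W(C')-\lambda\eta$. Together,

$$-\varepsilon W-2\lambda\eta\le\lambda\Phi(\tilde K)-d_c^\lambda\le\varepsilon W+\lambda\eta.\tag{10}$$

**Early stopping.** After iteration $r$, the plan $\tilde P$ has mass 1, column sums $q$, and row sums $p'$. Put $e_r=\|p-p'\|_1$ and $g_r=\Phi(\tilde K)-\tilde d/\lambda\ge0$.

The function $\Psi_{\tilde K}$ is concave in $(\ln s,\ln t)$, with gradient $(p-p',0)$ at the iterate. If $s^*$ is the exact scaling, then $g_r\le\langle p-p',\ln s^*-\ln s\rangle$. Both $s$ and $s^*$ have the form $p\oslash\tilde Kv$ with $v>0$, and the entries of $\ln(\tilde Kv)$ lie in an interval of length $\Lambda$. So the entries of $\ln s^*-\ln s$ lie in an interval of length $2\Lambda$. Since $p-p'$ sums to zero,

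$$g_r\le\Lambda e_r.\tag{11}$$

If $e_r\le\eta/\Lambda$, then (10) and (11) give the distance bound. The plan bound follows from

$$\lambda D_{\rm KL}(\bar P\|\tilde P)=d_c^\lambda-\tilde d+\langle\bar P,\tilde C-C\rangle\le(\varepsilon W+3\lambda\eta)+(\varepsilon W+\lambda\eta).$$

**Iterations.** The next row update increases $\Psi_{\tilde K}$ by $D_{\rm KL}(p\|p')\ge e_r^2/2$, and the column update does not decrease it. By (11), $g_{r+1}\le g_r-g_r^2/(2\Lambda^2)$, which gives $g_{r+1}\le2\Lambda^2/r$. After $1+\lceil2\Lambda^2/\eta\rceil$ iterations the gap is at most $\eta$. Every later iteration with $e_r>\eta/\Lambda$ lowers it by more than $\eta^2/(2\Lambda^2)$, so there are at most $2\Lambda^2/\eta$ of them. This proves Theorem 3. ∎

**Proof of Corollary 1.** For (a), apply Theorem 3 with $\eta=n^{-\varepsilon/100}$ and $\Lambda=2+2\rho/\lambda$. For (b), use $\varepsilon=0$, $\eta=2n^{-\delta}$ and $\Lambda=AL+2$, and note that $n^{-A}\le\eta/\kappa$. The events in Theorems 1 and 2 do not depend on $p,q$.

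For self-transport, uniqueness makes $\bar P$ symmetric, so we may take $\bar s=\bar t$. Then $\bar s_i^2=\bar P_{ii}\le p_i$, and $\kappa\le(\sum_i\sqrt{p_i})^2\le n$. ∎

## F Proof of Theorem 4

Put $Q=\lfloor1/(25\varepsilon)\rfloor\ge4$, $S=64Q$ and $\ell=\lceil256L\rceil$. Call two strings in $\{1,\dots,Q\}^\ell$ *near* if they agree in no position. Call them *far* if they agree in at least a fraction $1/(2Q)$ of the positions.

**Lemma A.** *There are two lists of $n$ strings with $n^{2-O(\varepsilon)}$ near pairs between them, such that any $S$ members of the first list and any $S$ members of the second contain a far pair.*

*Proof.* Draw all symbols independently and uniformly. For a fixed set of $S$ strings, let $\Delta$ be the total variation distance between the empirical symbol distribution and the uniform one, averaged over positions. Then $\mathbb E\Delta\le\frac12\sqrt{Q/S}=1/16$. Changing one symbol changes $\Delta$ by at most $1/(S\ell)$. McDiarmid's inequality gives

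$$\Pr[\Delta>1/8]\le e^{-S\ell/128}\le n^{-2S}.$$

Except with probability $2n^{-S}$, all $S$-subsets of both lists therefore have $\Delta\le1/8$.

Let distributions $\pi,\pi'$ have total variation distances $\tau,\tau'$ from uniform. Then

$$\langle\pi,\pi'\rangle\ge\sum_a\min\{\pi_a,\pi'_a,1/Q\}^2\ge(1-\tau-\tau')_+^2/Q .$$

By Jensen's inequality, the mean agreement between two $S$-subsets is at least $(3/4)^2/Q\ge1/(2Q)$. So they contain a far pair.

The expected number of near pairs is $n^2(1-1/Q)^\ell=n^{2-O(\varepsilon)}$. The exceptional event contributes at most $2n^{2-S}$ to this expectation. Hence some outcome has both properties. ∎

**The points.** Encode each string by one-hot blocks, scaled to unit length. Let the $x_i$ encode the first list, and let the $y_j$ be the negated encodings of the second. A pair with agreement fraction $g$ has distance $\sqrt{2+2g}$. Near pairs thus have cost $\sqrt2$, and far pairs have cost at least $\sqrt2(1+1/(5Q))\ge\sqrt2(1+5\varepsilon)$.

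Under the assumed accuracy, the value of $\tilde C$ on any far pair exceeds its value on any near pair by at least $4\varepsilon-2\lambda\ge3\lambda L$. Thus

$$\tilde K_{i'j'}\le n^{-3}\tilde K_{ij}\qquad\text{for }(i',j')\text{ far and }(i,j)\text{ near}.\tag{12}$$

**Charging pairs to edges.** We may assume that the circuit has at most $n^2$ edges and $2n^2$ nodes. For a node $v$, let $\beta_v(j)$ be the total path weight from input $j$ to $v$. Let $\alpha_v(i)$ be the total path weight from $v$ to output $i$. The paths through $v$ have total weight $\alpha_v(i)\beta_v(j)$. As all weights are positive, this is at most $\tilde K_{ij}$.

Fix a near pair $(i,j)$. Call $v$ *heavy* if $\alpha_v(i)\beta_v(j)>n^{-3}\tilde K_{ij}$. The paths that visit a non-heavy node have total weight at most $2n^{-1}\tilde K_{ij}<\tilde K_{ij}$. So some path $v_0,\dots,v_m$ from input $j$ to output $i$ has only heavy nodes. Put

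$$I_v=\{i':\alpha_v(i')\ge\alpha_v(i)\},\qquad J_v=\{j':\beta_v(j')\ge\beta_v(j)\}.$$

For heavy $v$, all entries of $\tilde K$ on $I_v\times J_v$ exceed $n^{-3}\tilde K_{ij}$. By (12) and Lemma A, $|I_v|<S$ or $|J_v|<S$.

We have $|J_{v_0}|=|I_{v_m}|=1$. Let $k\ge1$ be the least index with $|I_{v_k}|<S$. Then $|J_{v_{k-1}}|<S$. Charge the pair $(i,j)$ to the edge $(v_{k-1},v_k)$.

At a fixed node $v$, fewer than $S$ indices $j$ have $|J_v|<S$, because the set belonging to the one with the smallest $\beta_v(j)$ contains all the others. The same holds for the indices $i$. Each edge is therefore charged fewer than $S^2$ times. The circuit has at least $n^{2-O(\varepsilon)}/S^2$ edges, which is at least $n^{2-c\varepsilon}$ for an absolute constant $c$ and all large $n$. ∎
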